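# Turnpikes of constrained continuous-time Markov decision processes on long finite horizons

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the optimal policies of a continuous-time Markov decision process with $N$ constraints follow the constrained average-optimal policy when the horizon $T$ is long. The model is finite, homogeneous and irreducible, and its average linear program is nondegenerate with all constraints binding. We prove the following. (a) There is an exact criterion for this turnpike property. It fails for almost every terminal reward, provided that the average optimum randomizes between two actions with different transition rates. (b) Under a cone condition, every optimal Markov policy runs through at most $N+1$ deterministic stationary policies, apart from a set of times of bounded measure. These policies, their order and their shares of the horizon are identified. The condition holds, for almost every terminal reward, in birth–death models with strictly ordered actions. (c) Under the same condition, the optimal value approaches its linear asymptote at an exponential rate, which we determine exactly.

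**Keywords.** Continuous-time Markov decision process, constraints, finite horizon, turnpike, occupation measure, nonlinear Perron–Frobenius theory.

**Mathematics Subject Classification.** 90C40, 60J27

## 1 Introduction

This paper is concerned with the shape of the optimal policies of a constrained continuous-time Markov decision process (CTMDP) on a long finite horizon.

Guo, Huang and Zhang [9] showed that a finite-horizon problem with $N$ constraints is solved by a mixture of at most $N+1$ deterministic Markov policies. Their occupation measures have a time coordinate, which is absent from the long-run average problem. In a finite irreducible model, the average problem is solved by a time-independent state–action distribution $\mu^*$, usually a randomized one; see [5, 8]. It is natural to ask whether the time coordinate becomes irrelevant as $T\to\infty$. That is, does the optimal occupation measure stay near $\mu^*$ for most of the horizon?

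Statements of this kind are called turnpike theorems. For unconstrained decision processes we refer to Shapiro [18] and to [6, 16], the last of which also shows that the property can fail without discounting. For deterministic control, see [19]. The closest work in continuous time is that of Lembersky [11, 12]. He proved, without constraints, that the maximal reward minus a linear term converges, and that there are $\varepsilon$-optimal policies which are stationary outside a final segment of bounded length.

With constraints, convergence of values in the horizon is treated in [1, 2]. An optimal occupation measure can also be split into deterministic ones [7, 14], and constrained average performance can be realized by time sharing [3]. In those results the splitting is a choice made by the designer. We know of no result describing the time profile that optimality forces on a long horizon.

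We work with finite, homogeneous, irreducible models whose average linear program is nondegenerate, and obtain three results. First, Theorem 4.1 gives a dichotomy. Either some optimal policy follows $\mu^*$ up to a bounded total error, or every optimal policy stays away from $\mu^*$ on every unit time window outside a bounded final segment. The second case is generic when the randomized actions affect the dynamics. Second, under an observability condition, the terminal layer has length proportional to $T$. Averaging over long windows therefore does not restore the turnpike, except for at most one value of the constraint constants in a given cell; see Theorem 4.2. Third, under a cone condition, Theorem 5.1 identifies what replaces the turnpike. The finite horizon selects one splitting
$$\mu^*=p_0\mu^{f_0}+\dots+p_m\mu^{f_m},\qquad m\le N,$$
determined by the slowest eigenvectors of the generators. Every optimal policy uses $f_m,\dots,f_0$ in this order, spending time $p_jT+O(1)$ on $f_j$. The value approaches its asymptote at a rate equal to $p_0$ times the spectral gap of $f_0$. These results concern exactly optimal policies; see Remark 4.1.

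Section 2 states the problem, and Section 3 collects estimates on the optimality equation and the Lagrange multipliers. Section 4 contains the first two results, and Section 5 the third, with examples. Section 6 concludes.

## 2 Optimal control problem

The state space $S$ has $n\ge2$ elements, the action sets $A(x)$ are finite and nonempty, and $K:=\{(x,a):x\in S,\ a\in A(x)\}$. The transition rates $q(y|x,a)$ are conservative, and $\Lambda:=\max_K|q(x|x,a)|$. For $z=(x,a)$ and $u\in\mathbb R^S$ we write $q_zu=q_{x,a}u:=\sum_yq(y|x,a)u(y)$. We fix an initial distribution $\gamma$, an integer $N\ge1$, and functions $r_k$ on $K$ and $g_k$ on $S$, $0\le k\le N$. The symbol $|\cdot|$ denotes the Euclidean norm on $\mathbb R^N$ and the $\ell^1$ norm for vectors indexed by states or pairs.

By [9, Theorem 4.1(b)], each history-dependent policy has the occupation measure of a Markov one. From now on, *policy* means randomized Markov policy $\pi(a|t,x)$. If $\xi_t$ is the state process, the occupation measure of $\pi$ has the density
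$$\eta^\pi_t(x,a):=\mathbb P^\pi_\gamma(\xi_t=x)\,\pi(a|t,x),$$
and
$$\frac{d}{dt}\mathbb P^\pi_\gamma(\xi_t=y)=\sum_{z\in K}\eta^\pi_t(z)q(y|z).\tag{2.1}$$
Put $V^T_k(\pi):=\int_0^T\langle r_k,\eta_t^\pi\rangle dt+\mathbb E_\gamma^\pi g_k(\xi_T)$. Given $d\in\mathbb R^N$, the problem is
$$\text{maximize }V_0^T(\pi)\quad\text{subject to }V_k^T(\pi)\le Td_k,\quad k=1,\dots,N.\tag{2.2}$$
Its value is denoted by $V^*(T)$. The set of vectors $(V_k^T(\pi))_{k=0}^N$ is compact and convex [9, Theorem 5.2(a)], so (2.2) has an optimal policy whenever it is feasible.

A *submodel* is a set $C\subseteq K$ whose sections $C(x)$ are all nonempty. Let $\mathcal Q_C$ be the set of generators whose row $x$ is a convex combination of the rows $q(\cdot|x,a)$, $a\in C(x)$. A deterministic stationary policy $f$ is identified with its graph, and $Q_f$ is its generator.

**Assumption 2.1.** Every $Q_f$ is irreducible.

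Call $\nu\in\mathbb R^K$ *balanced* if $\sum_z\nu(z)q(y|z)=0$ for all $y$. Let $\mathcal P$ be the set of balanced probability vectors, and let $\mu^f$ be its unique element with support $f$. The average problem is the linear program
$$\text{maximize }\langle r_0,\mu\rangle\quad\text{subject to }\mu\in\mathcal P,\quad\langle r_k,\mu\rangle\le d_k,\quad k=1,\dots,N.\tag{2.3}$$

For $\lambda\in\mathbb R^N$ put $r^\lambda:=r_0-\sum_k\lambda_kr_k$ and $g^\lambda:=g_0-\sum_k\lambda_kg_k$. We use the standard average optimality equation for finite irreducible models [8, 17]. It gives a unique pair $(\rho_\lambda,h_\lambda)\in\mathbb R\times\mathbb R^S$ with $\gamma h_\lambda=0$ such that
$$\Delta_\lambda(z):=\rho_\lambda-r^\lambda(z)-q_zh_\lambda\quad\text{satisfies}\quad\min_{a\in A(x)}\Delta_\lambda(x,a)=0\quad\forall x\in S.$$
This pair is affine in $\lambda$ on each of the finitely many closed polyhedra on which a given $f$ attains the minima. Hence $\rho_\lambda$, $h_\lambda$ and $\Delta_\lambda$ are Lipschitz in $\lambda$.

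**Assumption 2.2.** There are $\mu^*\in\mathcal P$, with support $B$, and $\lambda^*\in(0,\infty)^N$ such that

(i) $\langle r_k,\mu^*\rangle=d_k$ for $1\le k\le N$, and $B=\{z:\Delta_{\lambda^*}(z)=0\}$;

(ii) $B$ has $n+N$ elements, and $\nu=0$ is the only balanced vector supported in $B$ with $\langle1,\nu\rangle=\langle r_1,\nu\rangle=\dots=\langle r_N,\nu\rangle=0$.

This is the usual primal and dual nondegeneracy of (2.3), with all constraints binding. It makes $\mu^*$ the unique solution, with value $J^*:=\langle r_0,\mu^*\rangle=\rho_{\lambda^*}+\lambda^*\cdot d$. **Assumptions 2.1 and 2.2 are in force throughout.**

The balanced vectors of total mass zero supported in $B$ form a space of dimension at least $N$. By (ii), the costs map this space bijectively onto $\mathbb R^N$. So there are $c_0>0$ and an affine family $\mu_y\in\mathcal P$, $|y|\le c_0$, with support $B$, such that $\mu_0=\mu^*$ and $\langle r_k,\mu_y\rangle=d_k+y_k$ for $k\ge1$. Since $\langle\Delta_\lambda,\mu\rangle=\rho_\lambda-\langle r^\lambda,\mu\rangle$ on $\mathcal P$, we have
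$$\langle r^\lambda,\mu_y\rangle+\lambda\cdot d=J^*-(\lambda-\lambda^*)\cdot y,\qquad\langle\Delta_\lambda,\mu_y-\mu^*\rangle=(\lambda-\lambda^*)\cdot y.\tag{2.4}$$
The cost vectors of the elements of $\mathcal P$ with support $B$ form an open set $\mathcal O\subset\mathbb R^N$, the *cell* of $d$. Assumption 2.2 holds throughout $\mathcal O$ with the same $B$ and $\lambda^*$.

## 3 Preliminaries

Let $E:=\mathbb R^S/\mathbb R\mathbf 1$, with norm $\|u\|:=\max u-\min u$. Generators act on $E$, and $|q_zu|\le\Lambda\|u\|$. Constants implicit in $O(\cdot)$ may depend on the data, but not on $T$, on time or on the policy. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

**Lemma 3.1.** There are $M\ge1$ and $\alpha>0$ for which the following assertions hold.

(a) If $\dot u=Q(s)u$ with measurable $Q(s)\in\mathcal Q_K$, then for $s,t\ge0$,
$$e^{-2\Lambda t}\|u(s)\|\le\|u(s+t)\|\le\min\{1,Me^{-\alpha t}\}\|u(s)\|.$$

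(b) Under every policy, each state has positive probability at each $t>0$. The support of a nonzero nonnegative balanced vector is a submodel.

(c) If two policies, possibly with different initial distributions, agree on an interval $J$ outside a set of measure $\ell$, then their densities satisfy $\int_J|\eta_t-\eta'_t|dt=O(1+\ell)$.

**Proof.** For every nonempty $Y\subsetneq S$ there is a state outside $Y$ all of whose actions have a positive rate into $Y$. Otherwise some $f$ would make $S\setminus Y$ closed. Given $y$, we can therefore list the states, starting with $y$, so that every action at a later state has a positive rate to an earlier one.

Divide a time interval of length $t>0$ into $n$ equal parts. In each part, require no jump if the chain is at $y$, and otherwise exactly one jump, to an earlier state. This event leads to $y$, and its probability has a positive lower bound depending only on $t$ and the model. Thus, for chains with generators in $\mathcal Q_K$, all transition probabilities over time $t$ are uniformly positive.

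This proves (b), because the state marginal of a nonnegative balanced vector is invariant for some $Q\in\mathcal Q_K$. It also shows that transition matrices over time $t$ contract both $\|\cdot\|$ and the $\ell^1$ norm of measures of mass zero by a factor $\min\{1,Me^{-\alpha t}\}$. This is the upper bound in (a). The lower bound follows from $\|Qu\|\le2\Lambda\|u\|$.

For (c), the difference of the state distributions solves the forward equation of the first policy with a forcing term. This term has mass zero and norm at most $4\Lambda$, and it vanishes when the policies agree. Variation of constants gives the bound. □

A *penalty* on a submodel $C$ is a function $\varepsilon\ge0$ on $C$ with $\min_{a\in C(x)}\varepsilon(x,a)=0$ for all $x$. Define
$$F_{C,\varepsilon}(u)(x):=\max_{a\in C(x)}[q_{x,a}u-\varepsilon(x,a)].$$
The *gap* of $(x,a)\in C$ at $u$ is $F_{C,\varepsilon}(u)(x)-q_{x,a}u+\varepsilon(x,a)\ge0$, and a pair with zero gap is called *greedy*. Both $F_{C,\varepsilon}(u)$ and the gaps are Lipschitz and positively homogeneous in $(u,\varepsilon)$. Comparison with an action of zero penalty gives
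$$z\text{ is greedy at }u\ \Longrightarrow\ \varepsilon(z)\le2\Lambda\|u\|.\tag{3.1}$$

The number $F_{C,\varepsilon}(u)(x)-F_{C,\varepsilon}(u')(x)$ lies between the least and the greatest of the $q_{x,a}(u-u')$, $a\in C(x)$. Hence, if $\dot u=F_{C,\varepsilon}(u)$ and $\dot u'=F_{C,\varepsilon'}(u')$, then
$$\frac d{ds}(u-u')=Q(s)(u-u')+e(s),\qquad Q(s)\in\mathcal Q_C,\quad\max_x|e(s,x)|\le|\varepsilon-\varepsilon'|,\tag{3.2}$$
with $Q(\cdot)$ measurable. By Lemma 3.1(a),
$$\|u(s)-u'(s)\|\le\|u(0)-u'(0)\|+2M\alpha^{-1}|\varepsilon-\varepsilon'|.\tag{3.3}$$
Taking $u'=0$ and $\varepsilon'=\varepsilon$ in (3.2) shows that $u$ itself solves an equation $\dot u=Q(s)u$ with $Q(s)\in\mathcal Q_C$.

Let $w_\lambda$ solve
$$\dot w_\lambda=F_{K,\Delta_\lambda}(w_\lambda),\qquad w_\lambda(0)=g^\lambda-h_\lambda,$$
and let $G_\lambda(s)\in\mathbb R^K$ be the vector of gaps at $w_\lambda(s)$. The variable $s$ is the remaining time. We write $w_*$ and $G_*$ when $\lambda=\lambda^*$. Put $v(s):=s\rho_\lambda+h_\lambda+w_\lambda(s)$. By (2.1), the derivative of $\mathbb E^\pi_\gamma v(T-t,\xi_t)$ is $-\langle r^\lambda+G_\lambda(T-t),\eta_t^\pi\rangle$. Therefore
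$$V_0^T(\pi)-\sum_{k=1}^N\lambda_k\big(V_k^T(\pi)-Td_k\big)=L_T(\lambda)-\int_0^T\langle G_\lambda(s),\eta^\pi_{T-s}\rangle ds,\tag{3.4}$$
where $L_T(\lambda):=T(\rho_\lambda+\lambda\cdot d)+\gamma w_\lambda(T)$. A greedy policy makes the integral vanish, so $L_T$ is the dual function of (2.2).

By (3.3),
$$\sup_s\|w_\lambda(s)-w_*(s)\|+\sup_s|G_\lambda(s)-G_*(s)|=O(|\lambda-\lambda^*|).\tag{3.5}$$
For $\lambda$ near $\lambda^*$, the penalty $\Delta_\lambda$ is bounded away from zero outside $B$. By (3.1) and Lemma 3.1(a), we can fix $s_0$ such that, for all these $\lambda$ and all $s\ge s_0$, the greedy pairs at $w_\lambda(s)$ lie in $B$. Thus $\dot w_\lambda=F_{B,\Delta_\lambda}(w_\lambda)$ on $[s_0,\infty)$.

Finally, $\min w_*$ is nondecreasing and $\max w_*$ is nonincreasing. They have a common limit $\beta$, and
$$|L_T(\lambda^*)-TJ^*-\beta|\le\|w_*(T)\|.\tag{3.6}$$

**Lemma 3.2.** There is $\kappa>0$ such that, for all large $T$, problem (2.2) is feasible and has a Lagrange multiplier $\lambda_T$ with the following properties. Here $\pi$ is any optimal policy, and $\varepsilon_T$ is the restriction of $\Delta_{\lambda_T}$ to $B$.

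(a) All constraints hold with equality. For almost all $t$ and all $x$, $\pi(\cdot|t,x)$ uses only pairs that are greedy at $w_{\lambda_T}(T-t)$.

(b) $\int_0^T\eta_t^\pi dt=T\mu^*+O(1)$.

(c) $|\lambda_T-\lambda^*|\asymp|\varepsilon_T|=O(e^{-\kappa T})$.

**Proof.** (a) Let $\phi_y$ be the stationary policy obtained by disintegrating $\mu_y$. Comparing with a stationary start, Lemma 3.1(c) gives $V_k^T(\phi_y)=T\langle r_k,\mu_y\rangle+O(1)$. Hence Slater's condition holds for large $T$. By convex duality, $L_T$ has a minimizer $\lambda_T$ on $[0,\infty)^N$, and every optimal policy maximizes the corresponding Lagrangian and satisfies complementary slackness.

Choosing $y$ opposite to $\lambda-\lambda^*$ in (2.4), we get
$$L_T(\lambda)\ge TJ^*+c_0T|\lambda-\lambda^*|-O(1+|\lambda|).$$
With (3.6), this yields $|\lambda_T-\lambda^*|=O(1/T)$. So all coordinates of $\lambda_T$ are positive and the constraints are tight. The second assertion follows from (3.4) and Lemma 3.1(b).

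(b) Let $\nu:=\int_0^T\eta_t^\pi dt-T\mu^*$. Its norm outside $B$ is at most $s_0$, its total mass is zero, and $\langle r_k,\nu\rangle=O(1)$ for $k\ge1$. By (2.1), it satisfies each balance equation up to an error of at most $1$. Assumption 2.2(ii) gives $\nu=O(1)$.

(c) The second identity in (2.4) gives $c_0|\lambda_T-\lambda^*|\le|\varepsilon_T|$. The reverse comparison is the Lipschitz property of $\Delta_\lambda$. Since $\eta^\pi_t\le1$, parts (a) and (b) show that each $z\in B$ is greedy at some remaining time $s\ge T\mu^*(z)-O(1)$. By (3.1), $\varepsilon_T(z)=O(e^{-\alpha T\mu^*(z)})$. □

**Remark 3.1.** By (b), additional constraints that are slack at $\mu^*$ do not change the optimal policies for large $T$. Thus $N$ counts only the binding constraints.

## 4 Occupation measures on long horizons

Let $W$ be the largest subspace of $E$ which is invariant under $\mathcal Q_B$ and on which $q_{x,a}=q_{x,b}$ for all $x$ and all $a,b\in B(x)$. All elements $Q$ of $\mathcal Q_B$ agree on $W$. Adding $v\in W$ to $u$ leaves the gaps in $B$ unchanged, and
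$$F_{B,\varepsilon}(u+v)=F_{B,\varepsilon}(u)+Qv.\tag{4.1}$$
In particular, if $w_*$ is in $W$ at some time $s\ge s_0$, it stays there.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, the following assertions hold.

(a) If $w_*(s)\in W$ for some $s\ge s_0$, then for all large $T$ there is an optimal policy $\pi$ with $\int_0^T|\eta_t^\pi-\mu^*|dt=O(1)$.

(b) Otherwise there is $c>0$ such that, for all large $T$, every optimal policy $\pi$ satisfies
$$\max_{0\le b\le1}\Big|\int_t^{t+b}(\eta^\pi_{t'}-\mu^*)dt'\Big|\ge c\qquad\forall\,t\in[0,T-s_0-1].$$

(c) If some $B(x)$ contains two actions with different transition rates, then case (b) occurs for Lebesgue almost every $g_0$, the other data being fixed.

**Proof.** (a) After enlarging $s_0$, we have $G_*(s)=0$ on $B$ for $s\ge s_0$. Let $\pi_y$ follow $\phi_y$ until time $T-s_0$, and then a fixed policy that is greedy for $w_*$. By (3.4), $\pi_y$ maximizes the Lagrangian at $\lambda^*$.

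By Lemma 3.1(c), $V_k^T(\pi_y)=T(d_k+y_k)+e_k(y)$ for $k\ge1$, where $e$ is continuous and $O(1)$. For large $T$, Brouwer's theorem gives $y$ with $y=-e(y)/T$. Then $\pi_y$ meets all constraints with equality and is optimal. Since $y=O(1/T)$, the estimate follows from Lemma 3.1(c).

(b) Suppose not. Then there are $T_i\to\infty$, optimal policies $\pi_i$, and $s_i\in[s_0,T_i-1]$ such that the functions $s\mapsto\eta^{\pi_i}_{T_i-s_i-s}$ converge weakly to $\mu^*$ on $[0,1]$. Write $w_i:=w_{\lambda_{T_i}}$ and $\varepsilon_i:=\varepsilon_{T_i}$.

Fix a complement $W'$ of $W$ in $E$. Let $u_i$ solve $\dot u_i=F_{B,\varepsilon_i}(u_i)$, starting from the $W'$-component of $w_i(s_i)$. By (4.1), $w_i(s_i+s)-u_i(s)\in W$, so the two solutions have the same gaps in $B$.

The number $a_i:=\|u_i(0)\|+|\varepsilon_i|$ is positive. Indeed, if $\varepsilon_i=0$, then $w_i=w_*$ by Lemma 3.2(c), and $w_*(s_i)\notin W$. By homogeneity and (3.3), along a subsequence $(u_i,\varepsilon_i)/a_i$ converges uniformly to a pair $(u,\varepsilon)$ with
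$$\dot u=F_{B,\varepsilon}(u),\qquad u(0)\in W',\qquad\|u(0)\|+|\varepsilon|=1.\tag{4.2}$$
Let $G(s)$ be its gaps. Passing to the limit in Lemma 3.2(a) gives $\int_0^1\langle G(s),\mu^*\rangle ds=0$. So every pair of $B$ is greedy throughout $[0,1]$.

Choose $f\subseteq B$ on which $\varepsilon$ vanishes. Then $u(s)=e^{sQ_f}u(0)$ on $[0,1]$, and there
$$(q_{x,a}-q_{x,f(x)})e^{sQ_f}u(0)=\varepsilon(x,a)\qquad\forall(x,a)\in B.$$
By analyticity this identity holds for all $s\ge0$. Letting $s\to\infty$ gives $\varepsilon=0$. The span of the vectors $e^{sQ_f}u(0)$ then has both properties that define $W$. So $u(0)\in W\cap W'=\{0\}$, which contradicts (4.2).

(c) Here $W\ne E$, so $W$ is a null set. For each integer $s$, the map $g_0\mapsto w_*(s)$ is bi-Lipschitz on $E$, by (3.2) and Lemma 3.1(a). The union over $s$ of the preimages of $W$ is therefore null. □

**Remark 4.1.** In either case, the construction in (a) can be carried out with any fixed $s\ge s_0$ in place of $s_0$. For large $T$ it gives a feasible policy that stays near $\mu^*$ and, by (3.4), loses $O(e^{-\alpha s})$. So the $\varepsilon$-optimal turnpike of [11] has a constrained counterpart even in case (b).

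Theorem 4.1(b) still allows an optimal policy to oscillate around $\mu^*$. The next result shows that this is not typical either.

**Assumption 4.1.** (i) For each $f\subseteq B$, $(x,a)\in B\setminus f$ and nonzero $u\in E$, the function $s\mapsto(q_{x,a}-q_{x,f(x)})e^{sQ_f}u$ is not identically zero.

(ii) The function $g^{\lambda^*}-h_{\lambda^*}$ is not constant.

Part (i) is Kalman's observability condition. For given $B$, it fails only on a proper algebraic set of transition rates.

**Theorem 4.2.** Suppose that Assumptions 2.1, 2.2 and 4.1 hold. Then, for almost every $s\ge s_0$, the greedy pairs at $w_*(s)$ form a single policy $f^*_s$, which is the same for all $d\in\mathcal O$. Moreover:

(a) There is $\theta\in(0,1)$ such that every optimal policy equals $f^*_{T-t}$ at all $t\in[(1-\theta)T,T-s_0]$ outside a set of measure $o(T)$.

(b) There is at most one $d\in\mathcal O$ for which optimal policies $\pi_T$ can be chosen so that
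$$\lim_{T\to\infty}\frac1{bT}\int_{(1-b)T}^T\eta_t^{\pi_T}dt=\mu^*\qquad\forall\,b\in(0,1].$$

**Proof.** Let $u$ be a nonzero solution of $\dot u=F_{B,0}(u)$ in $E$. Miller [15] proved that the optimality equation of a finite homogeneous CTMDP on a bounded interval has a piecewise constant maximizing selector with finitely many pieces. Apply this to $u-u(0)$, which corresponds to the reward rates $q_zu(0)$. On each piece, $u(s)=e^{(s-s')Q_f}u(s')$ for some $f\subseteq B$, with $u(s')\ne0$. By Assumption 4.1(i), the gaps outside $f$ are nonzero analytic functions there. So the greedy policy is unique for almost all $s$. By Assumption 4.1(ii) and Lemma 3.1(a), this applies to $w_*$ on $[s_0,\infty)$.

(a) Take $0<\theta<\min\{1,\kappa/(2\Lambda)\}$. Let $T_i\to\infty$ and $s_i\in[s_0,\theta T_i]$ be arbitrary, and put
$$a_i:=\|w_*(s_i)\|\ge e^{-2\Lambda\theta T_i}\|w_*(0)\|.$$
By Lemma 3.2(c) and (3.5), both $|\varepsilon_{T_i}|$ and $\sup_s\|w_{\lambda_{T_i}}(s)-w_*(s)\|$ are $o(a_i)$. Along a subsequence, $w_*(s_i+\cdot)/a_i$ and $w_{\lambda_{T_i}}(s_i+\cdot)/a_i$ thus converge uniformly on $[0,1]$ to the same nonzero solution $u$ of $\dot u=F_{B,0}(u)$.

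At each $s$ where $u$ has a unique greedy policy, that policy is eventually the unique greedy one for both sequences. By dominated convergence, the measure of the set of $s\in[0,1]$ where this fails tends to zero. Since the $s_i$ were arbitrary, the convergence is uniform over unit windows starting in $[s_0,\theta T]$. Summing over windows and using Lemma 3.2(a) proves (a).

(b) Suppose that $d$ and $d'$ both have the property, and take $\theta$ valid for both. By (a) and Lemma 3.1(c), the two densities differ by $o(T)$ in $L^1[(1-\theta)T,T]$. Hence the two average optima coincide, and so do their cost vectors $d$ and $d'$. □

## 5 Structure of optimal policies

We now describe the optimal policies on the whole horizon.

**Assumption 5.1.** There is a closed convex cone $\Gamma\subset E$, with nonempty interior $\Gamma^\circ$ and $\Gamma\cap(-\Gamma)=\{0\}$, such that

(i) if $\dot u=Q(s)u$ with measurable $Q(s)\in\mathcal Q_B$ and $u(0)\in\Gamma\setminus\{0\}$, then $u(s)\in\Gamma^\circ$ for all $s>0$;

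(ii) if $f\subseteq B$ and $\psi\in\Gamma^\circ$ is an eigenvector of $Q_f$ on $E$, then $q_{x,a}\psi\ne q_{x,f(x)}\psi$ for all $(x,a)\in B\setminus f$;

(iii) $w_*(s_1)\in\Gamma^\circ$ for some $s_1\ge s_0$.

For a submodel $C\subseteq B$, let $\Phi^C_s$ be the flow of $\dot u=F_{C,0}(u)$ on $E$. It is positively homogeneous. Under (i), formula (3.2) gives
$$u'-u\in\Gamma\setminus\{0\}\ \Longrightarrow\ \Phi^C_su'-\Phi^C_su\in\Gamma^\circ\quad\forall s>0.\tag{5.1}$$

In a birth–death model, we call the actions *strictly ordered* if, of any two actions at a state, one has a birth rate at least as large and a death rate at most as large as the other, and the two pairs of rates differ.

**Lemma 5.1.** (a) In a birth–death model with strictly ordered actions, (i) and (ii) hold for the cone of nondecreasing functions. If $g^{\lambda^*}-h_{\lambda^*}$ is nondecreasing and nonconstant, then (iii) holds as well.

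(b) Suppose that a generator $Q^0$, acting on $E$, has a real simple eigenvalue exceeding the real parts of all its other eigenvalues. Then (i) holds for some cone whenever all $Q_f$, $f\subseteq B$, are sufficiently close to $Q^0$.

(c) If (i) and (ii) hold, then for almost every $g_0$ one of the cones $\Gamma$, $-\Gamma$ satisfies all of Assumption 5.1.

**Proof.** (a) Let $S=\{0,\dots,n-1\}$, and let $b_i(s)$ and $m_i(s)$ be the birth and death rates of $Q(s)\in\mathcal Q_K$. The increments $y_i=u(i+1)-u(i)$ satisfy
$$\dot y_i=b_{i+1}y_{i+1}+m_iy_{i-1}-(b_i+m_{i+1})y_i,\qquad0\le i\le n-2,$$
with $m_0=b_{n-1}=0$. All other rates are bounded away from zero by Assumption 2.1. So a nonzero nonnegative $y$ becomes strictly positive at once. This proves (i) and the claim about (iii). For strictly increasing $\psi$ and strictly ordered actions, $(b-b')y_i-(m-m')y_{i-1}\ne0$, which is (ii).

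(b) Let $\sigma$ be that eigenvalue, and $E=\mathbb R\psi\oplus E'$ the corresponding invariant splitting. Choose $\delta>0$ and an inner product on $E'$ with $(Q^0y,y)\le(\sigma-\delta)(y,y)$. Put $\Gamma:=\{t\psi+y:t\ge\sqrt{(y,y)}\}$. At nonzero boundary points, the derivative of $t^2-(y,y)$ in the direction given by $Q^0$ is at least $2\delta t^2$. It remains positive near the boundary for all generators close to $Q^0$, which gives (i).

(c) Conditions (i) and (ii) are unchanged when $\Gamma$ is replaced by $-\Gamma$. Let $Z$ be the set of points whose $\Phi^B$-orbit never meets $\Gamma^\circ\cup(-\Gamma^\circ)$. It is closed and invariant under $\Phi^B$ and positive scaling, and it meets $\Gamma\cup(-\Gamma)$ only at $0$. As in Theorem 4.1(c), it suffices to show that $Z$ is null. Following an idea of Hirsch [10], we show that no two points of $Z$ differ by an element of $\Gamma^\circ$. Fubini's theorem then finishes the proof.

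Suppose that two such points exist. Consider all $(v,v',a,b)$, where $v,v'$ are unit vectors in $Z$, $0\le a\le b$, and $v'-av,\ v'-bv\in\Gamma$. We have $a\neq0$ because $v'\notin\Gamma$. Also $b$ is bounded, since otherwise a limit would give a unit vector in $Z\cap(-\Gamma)$. So these quadruples form a compact set, on which $b/a$ attains a maximum. By our supposition the maximum exceeds $1$.

At a maximizer, neither $v'-av$ nor $v'-bv$ is zero, since otherwise $-v$ or $v$ would lie in $\Gamma$. By (5.1), both $\Phi^B_1v'-a\Phi^B_1v$ and $\Phi^B_1v'-b\Phi^B_1v$ lie in $\Gamma^\circ$. We may therefore increase $b$ slightly for this new pair of points. Normalizing the two points multiplies $a$ and $b$ by a common factor, so maximality is contradicted. □

The next lemma uses a standard argument of nonlinear Perron–Frobenius theory; see [13]. The *spectral gap* of $Q_f$ is the least value of $-\operatorname{Re}\zeta$ over its nonzero eigenvalues $\zeta$.

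**Lemma 5.2.** Under Assumption 5.1(i, ii), the following assertions hold for each submodel $C\subseteq B$.

(a) There is a unique unit vector $\psi_C\in\Gamma$ with $F_{C,0}(\psi_C)=-\alpha_C\psi_C$ in $E$ for some number $\alpha_C$. It lies in $\Gamma^\circ$, and $\Phi_s^Cu/\|\Phi_s^Cu\|\to\psi_C$ as $s\to\infty$, uniformly in $u\in\Gamma\setminus\{0\}$.

(b) The greedy pairs of $F_{C,0}$ at $\psi_C$ form a single policy $f_C$, and $\alpha_C$ is the spectral gap of $Q_{f_C}$.

(c) If $C\subseteq D\subseteq B$ and $f_D\subseteq C$, then $f_C=f_D$.

**Proof.** (a) The map $\Psi u:=\Phi_1^Cu/\|\Phi_1^Cu\|$ sends the unit vectors of $\Gamma$ onto a compact set $\Sigma\subset\Gamma^\circ$. On $\Sigma$ use Hilbert's metric
$$H(u,u'):=\log\min\{b/a:\ a,b>0,\ u'-au\in\Gamma,\ bu-u'\in\Gamma\}.$$
By (5.1) and homogeneity, $H(\Psi u,\Psi u')<H(u,u')$ for $u\ne u'$. A self-map of a compact metric space with this property has a unique fixed point, which attracts every orbit [4]. Call it $\psi_C$. The convergence is uniform by Dini's theorem, and it extends to real $s$ by the semigroup property.

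The normalization of $\Phi_s^C\psi_C$ is also fixed by $\Psi$, so the ray through $\psi_C$ is invariant. Differentiation at $s=0$ gives the eigenvalue equation. Conversely, every unit solution of that equation in $\Gamma$ is fixed by $\Psi$.

(b) If $f\subseteq C$ is greedy at $\psi_C$, then $Q_f\psi_C=-\alpha_C\psi_C$. By (ii), no other pair is greedy. Every $u\in E$ lies between two multiples of $\psi_C$ in the order given by $\Gamma$, and $e^{sQ_f}$ preserves this order. Hence $\|e^{sQ_f}u\|=O(e^{-\alpha_Cs})$, so $\alpha_C$ is the spectral gap.

(c) Here $F_{C,0}(\psi_D)=F_{D,0}(\psi_D)$. Thus $\psi_C=\psi_D$, and $f_C=f_D$. □

Thus $f_C$ is the one policy in $C$ that is greedy with respect to its own slowest eigenvector in $\Gamma$.

**Definition 5.1.** Put $\nu_0:=\mu^*$. As long as $\nu_j\neq0$, let
$$C_j:=\operatorname{supp}\nu_j,\qquad f_j:=f_{C_j},\qquad p_j:=\min_{z\in f_j}\frac{\nu_j(z)}{\mu^{f_j}(z)},\qquad\nu_{j+1}:=\nu_j-p_j\mu^{f_j}.$$

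By Lemma 3.1(b), the $C_j$ are submodels. They decrease strictly from $C_0=B$, which has $n+N$ elements. So $\nu_{m+1}=0$ for some $1\le m\le N$, and
$$\mu^*=\sum_{j=0}^mp_j\mu^{f_j},\qquad p_j>0,\qquad\sum_{j=0}^mp_j=1.$$
Successive subtraction of this kind is Carathéodory's construction, which is used for occupation measures in [7]. That construction permits any policy inside $C_j$ at step $j$. Our main result says that the finite horizon selects $f_{C_j}$.

Let $\sigma_0:=0$, $\sigma_{j+1}:=\sigma_j+p_j$, and $I_j:=[(1-\sigma_{j+1})T,(1-\sigma_j)T]$.

**Theorem 5.1.** Suppose that Assumptions 2.1, 2.2 and 5.1 hold. There is a constant $R$ such that the following assertions hold for all large $T$.

(a) For $0\le j\le m$, every optimal policy $\pi$ equals $f_j$ at all times in $I_j$ outside a set of measure at most $R$, and
$$\int_{I_j}|\eta^\pi_t-\mu^{f_j}|\,dt\le R.$$

(b) With $\alpha_B$ the spectral gap of $Q_{f_0}$,
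$$R^{-1}e^{-p_0\alpha_BT}\le TJ^*+\beta-V^*(T)\le Re^{-p_0\alpha_BT}.$$
The same two bounds hold for $|\lambda_T-\lambda^*|$.

**Proof.** Write $w:=w_{\lambda_T}$ and $\varepsilon:=\varepsilon_T$. For large $T$, (3.5) gives $w(s_1)\in\Gamma^\circ$, and hence $w(s)\in\Gamma^\circ$ for all $s\ge s_1$. Define
$$D(s):=\{z\in B:\varepsilon(z)<\|w(s)\|\}.$$
The function $\|w\|$ is continuous, positive and nonincreasing. So $D(s)$ contains all pairs of zero penalty, is a submodel, and decreases with $s$. For large $T$, $D(0)=B$. Thus there are $l\le N$ and times $0=\tau_0<\dots<\tau_{l+1}=T$ such that $D(s)=D_i$ on $[\tau_i,\tau_{i+1})$, where $B=D_0\supsetneq\dots\supsetneq D_l$. Put $\ell_i:=\tau_{i+1}-\tau_i$ and $D_{l+1}:=\emptyset$.

(a) *Step 1.* We claim that there is $R_1$, independent of $T$, with the following property. If $s\ge s_1+R_1$ and $D(\cdot)=C$ on $[s-R_1,s+R_1]$, then the greedy pairs at $w(s)$ are exactly those of $f_C$.

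By Lemma 5.2(b) and continuity, there is $\delta>0$ such that, for every submodel $C\subseteq B$, the policy $f_C$ is the only greedy one for $F_{C,\varepsilon'}$ at $u$ whenever $\|u-\psi_C\|\le2\delta$ and $|\varepsilon'|\le\delta$. By Lemma 5.2(a), choose $L$ such that $\Phi_L^Cu/\|\Phi_L^Cu\|$ is within $\delta$ of $\psi_C$ for all $C$ and all $u\in\Gamma\setminus\{0\}$. Take $R_1>L$.

For $z\in B\setminus C$ and $s'\in[s-L,s]$,
$$\|w(s')\|\le Me^{-\alpha(R_1-L)}\|w(s-R_1)\|\le Me^{-\alpha(R_1-L)}\varepsilon(z).$$
For large $R_1$, (3.1) shows that $z$ is not greedy at $w(s')$. So $\dot w=F_{C,\varepsilon}(w)$ on $[s-L,s]$. For $z\in C$, on the other hand,
$$\varepsilon(z)<\|w(s+R_1)\|\le Me^{-\alpha R_1}\|w(s)\|.$$
By (3.3),
$$\|w(s)-\Phi^C_Lw(s-L)\|=O(e^{-\alpha R_1})\|w(s)\|.$$
Hence, for large $R_1$, the vector $w(s)/\|w(s)\|$ is within $2\delta$ of $\psi_C$, and the penalty $\varepsilon/\|w(s)\|$ has norm at most $\delta$ on $C$. Homogeneity proves the claim.

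By Lemma 3.2(a), $\pi$ therefore equals $f_{D_i}$ when the remaining time is in $[\tau_i,\tau_{i+1})$, apart from a set of measure at most $s_1+2R_1$. Lemmas 3.1(c) and 3.2(b) now give
$$\sum_{i=0}^l\ell_i\mu^{f_{D_i}}=T\mu^*+O(1).\tag{5.2}$$

*Step 2.* We construct indices $0=i_0\le i_1\le\dots\le i_{m+1}\le l+1$ such that
$$\sum_{i=i_j}^l\ell_i\mu^{f_{D_i}}=T\nu_j+O(1).\tag{5.3}$$
For $j=0$ this is (5.2). Suppose that it holds for some $j\le m$. Let $i_{j+1}$ be the first $i\ge i_j$ with $C_j\not\subseteq D_i$.

For $i_j\le i<i_{j+1}$ there are two possibilities. If $f_{D_i}\subseteq C_j$, then $f_{D_i}=f_j$ by Lemma 5.2(c). Otherwise, evaluating (5.3) at a pair in $f_{D_i}\setminus C_j$ gives $\ell_i=O(1)$. So $\pi=f_j$ at remaining times in $[\tau_{i_j},\tau_{i_{j+1}})$, outside a set of measure $O(1)$. With $\ell:=\tau_{i_{j+1}}-\tau_{i_j}$, we also obtain
$$\sum_{i=i_{j+1}}^l\ell_i\mu^{f_{D_i}}=T\nu_j-\ell\mu^{f_j}+O(1).\tag{5.4}$$

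The left side of (5.4) is nonnegative. Evaluating it at a pair that attains the minimum defining $p_j$ gives $\ell\le p_jT+O(1)$.

The left side also vanishes at any $z\in C_j\setminus D_{i_{j+1}}$, so $\ell\mu^{f_j}(z)=T\nu_j(z)+O(1)$. Since $\nu_j(z)>0$, this forces $z\in f_j$ for large $T$, and then $\ell\ge p_jT-O(1)$.

Thus $\ell=p_jT+O(1)$, and (5.3) holds for $j+1$. Summing these lengths gives $\tau_{i_j}=\sigma_jT+O(1)$ for every $j$. This proves the first assertion of (a). The second follows from Lemma 3.1(c).

(b) Since $C_0=D_0=B$, we have $i_1=1$, and $\tau:=\tau_1=p_0T+O(1)<T$. Hence $\max\varepsilon=\|w(\tau)\|$. By Lemma 3.2(c) and (3.5), there is a constant $c_1$ such that
$$|\lambda_T-\lambda^*|\asymp\|w(\tau)\|,\qquad\sup_s\|w(s)-w_*(s)\|\le c_1\|w(\tau)\|.\tag{5.5}$$
The vector $w_*(s_1)$ lies between two positive multiples of $\psi_B$ in the cone order. So (5.1) gives $\|w_*(s)\|\asymp e^{-\alpha_Bs}$.

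By (5.5), $\|w_*(\tau)\|\le(1+c_1)\|w(\tau)\|$. For the reverse bound, fix $L'$ with $c_1Me^{-\alpha L'}\le1/2$. Then (5.5) and Lemma 3.1(a) give
$$\|w(\tau)\|\le\|w(\tau-L')\|\le2\|w_*(\tau-L')\|.$$
Therefore $|\lambda_T-\lambda^*|\asymp e^{-p_0\alpha_BT}$.

Because the constraints are tight, (3.4) at $\lambda^*$ and (3.6) yield
$$TJ^*+\beta-V^*(T)=\int_0^T\langle G_*(s),\eta^\pi_{T-s}\rangle ds+O(e^{-\alpha_BT}).\tag{5.6}$$
By Lemma 5.2(a, b), there is $s_2\ge s_1+R_1$ such that, for $s\ge s_2$, $G_*(s)$ vanishes on $f_0$ and $G_*(s,z)\asymp e^{-\alpha_Bs}$ for $z\in B\setminus f_0$.

The part of the integral over $[0,s_2]$ is $O(|\lambda_T-\lambda^*|)$, by Lemma 3.2(a) and (3.5). The part over $[s_2,\tau-R_1]$ is zero, by Step 1. The rest is $O(e^{-\alpha_B\tau})$, since only pairs of $B$ are used there. This proves the upper bound.

For the lower bound, note that $f_0\not\subseteq C_1$, so there is $z\in f_1\setminus f_0$. By (a), for a sufficiently large constant $L''$ and all large $T$,
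$$\int_{p_0T}^{p_0T+L''}\eta^\pi_{T-s}(z)\,ds\ge1.$$
So the integral in (5.6) is at least a positive multiple of $e^{-p_0\alpha_BT}$. Since $p_0<1$, it dominates the error term. Enlarging $R$ completes the proof. □

The first example shows that all $N+1$ phases can occur, with arbitrary shares of the horizon.

**Example 5.1.** Consider a queue on $\{0,\dots,N\}$ with arrival rate $1$. In each state $x\ge1$, service is slow (rate $1$) or fast (rate $2$). Let $r_0(x,a)=-x$, let $r_k$ be the indicator of $(k,\text{fast})$, and let all $g_k=0$.

The policy that is always slow has gain $-N/2$ and a bias $h$ with $h(k-1)-h(k)=k(N+1-k)/2$. Taking these numbers as $\lambda_k^*$ gives $\Delta_{\lambda^*}\equiv0$. Let $f_j$ be fast exactly in the states $1,\dots,j$. Choose any positive $p_0,\dots,p_N$ with sum $1$, and let $d$ be the cost vector of $\mu^*:=\sum_jp_j\mu^{f_j}$.

Then $B=K$ has $n+N$ elements. A balanced vector with zero costs is a multiple of $\mu^{f_0}$, so Assumption 2.2 holds. Since $-h$ is increasing, Lemma 5.1(a) gives Assumption 5.1. The policy $f_C$ is slow wherever $C$ allows it, so Definition 5.1 returns the chosen $f_j$ and $p_j$. Every optimal policy thus passes through $f_N,\dots,f_0$, and the exponent in Theorem 5.1(b) is
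$$p_0\alpha_B=2p_0\Big(1-\cos\frac{\pi}{N+1}\Big).$$

The second example shows that Assumption 5.1 cannot simply be omitted.

**Example 5.2.** Let $S=\{0,1,2\}$. The transitions $0\to1$ and $1\to2$ have rate $1$, and $2\to0$ has a chosen rate $a\in\{1,2\}$. Let $r_0=-I_{\{x=2\}}$, $r_1=I_{\{x=2,\,a=2\}}$, $g_0=g_1=0$ and $0<d_1<1/5$. Assumption 2.2 holds with $B=K$ and $\lambda^*=h_{\lambda^*}(0)-h_{\lambda^*}(2)=2/3$.

On $E$ the two generators have eigenvalues $(-3\pm i\sqrt3)/2$ and $-2\pm i$. Neither has an invariant line, so Assumption 4.1 holds. The greedy action is decided by the sign of $w_*(s,0)-w_*(s,2)$, which is a damped sinusoid between consecutive zeros. After its first switch, $f^*_s$ therefore alternates between rate $1$ for time $2\pi/\sqrt3$ and rate $2$ for time $\pi$. By Theorem 4.2(a), every optimal policy follows this periodic pattern on a fixed final fraction of the horizon, up to a set of measure $o(T)$.

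## 6 Conclusion

For finite, homogeneous, irreducible CTMDPs with a nondegenerate average program, we gave an exact criterion for the constrained average optimum to be a turnpike. When the randomized actions affect the dynamics, the criterion fails for almost every terminal reward, so the time coordinate of the occupation measures in [9] remains essential however long the horizon is. Under Assumption 5.1, every optimal policy lays out in time one specific mixture of at most $N+1$ deterministic stationary policies, and the last phase determines the rate of convergence of the value. Without that assumption we have not described the whole horizon, and Example 5.2 shows that such a description must allow nonstationary phases.
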